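# Learning from Circuit Size: A Sharp Shannon–Lupanov Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kabanets (CCC, 2023) derived agnostic learning from random examples from an average-case algorithm for MKTP. Their argument does not apply to the Minimum Circuit Size Problem (MCSP). One obstacle is that the number of gates needed to store $N$ bits has not been known precisely enough to detect a saving of $N/\log N$ bits.

We determine this number to the required precision for fan-in-two circuits, both over the full binary basis and over AND/OR with free negations. In either model we prove the following.

- The hardest Boolean function on $n$ variables, and almost every such function, has circuit size $2^n/(n-\log_2 n+\kappa+o(1))$. The constant $\kappa$ has a closed form, and equals $1.68\ldots$ in the first model and $1.26\ldots$ in the second. The same storage rate is achieved by circuits that return polynomially many stored bits at once.
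- If MCSP has an errorless heuristic over the uniform distribution, then for all constants $\varepsilon,\delta>0$, $\mathsf{P/poly}$ is $\varepsilon$-agnostically learnable in time $2^{\delta n}$. The learner uses no advice and no membership queries, and works over any unknown distribution samplable by polynomial-size circuits.
- Refuting random 3-CNFs with $11n$ clauses reduces to MCSP in deterministic polynomial time. A reduction of this kind was previously known for MKTP.

**2012 ACM Subject Classification** Theory of computation → Circuit complexity

**Keywords and phrases** Shannon function, MCSP, agnostic learning, random 3SAT, meta-complexity

## 1 Introduction

Examples labeled by a simple concept are more compressible than examples labeled at random. An algorithm that detects compressibility should therefore be able to learn. Goldberg and Kabanets [9], building on Hirahara and Nanashima [12], made this precise for $\mathsf{KT}$-complexity. They showed that an errorless heuristic for MKTP yields agnostic learners for $\mathsf{P/poly}$ that need only random examples. The question motivating their work is whether circuit size can play the same role. The learner that Carmosino et al. [4] obtain from an algorithm for MCSP makes membership queries.

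The difficulty is one of precision. A list of $m$ labeled $n$-bit examples has $N=m(n+1)$ bits, and knowing the concept saves at most $m$ of them. Even for $m=2^{\delta n}$, this is only about a $\delta/\log N$ fraction. $\mathsf{KT}$-complexity registers such a saving, since a machine stores each bit at unit cost and can read a whole example at once. For circuits, both abilities are in doubt.

The cost of storing bits in a circuit is one of the oldest problems in complexity theory. Let $L(n)$ be the largest circuit size of an $n$-variable function. Shannon [23] and Lupanov [19] proved that $L(n)\sim 2^n/n$. The standard refinements [8] give

$$\frac{2^n}{n}\Big(1+\frac{\log n-O(1)}{n}\Big)\;\le\; L(n)\;\le\;\frac{2^n}{n}\Big(1+\frac{3\log n+O(1)}{n}\Big),$$

and Lozhkin [17, 18] narrowed the gap further. To our knowledge, no previous estimate for unrestricted circuits over a finite basis has relative error $o(1/n)$. This is the precision that learning requires, and we achieve it.

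▶ **Theorem 1** (Sharp Shannon–Lupanov theorem: Informal version). *Over the full binary basis, or over AND/OR with free negations, $L(n)=2^n/(n-\log n+\kappa+o(1))$ for an explicit constant $\kappa$. At the same cost per bit, a circuit can store any $N$ bits and return them in records of length $N^{\Omega(1)}$.*

In these two models, arguments previously confined to MKTP now apply to MCSP.

▶ **Theorem 2** (Learning from MCSP: Informal version). *Suppose MCSP has an efficient errorless heuristic over the uniform distribution. Then for every constant $\delta>0$, polynomial-size circuits can be learned agnostically to any constant accuracy in time $2^{\delta n}$, from random examples drawn from any unknown polysize-samplable distribution.*

▶ **Theorem 3** (Refutation from MCSP: Informal version). *MCSP is at least as hard as refuting random 3-CNFs with $11n$ clauses.*

Theorem 2 does not settle the question of [9] in full. The learner is not polynomial-time in general. It also uses the heuristic at size thresholds close to the maximum, which is a stronger assumption than a natural property against small circuits.

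### 1.1 Results

Throughout, we fix one of two models. In $B_2$, a gate may compute any function of two inputs. In $U_2$, gates are two-input ANDs and ORs, and negations are not counted. Let $\mathsf{CC}(f)$ be the least number of gates computing $f$. We identify a function with its truth table, and $\log$ denotes the base-2 logarithm. Set

$$\alpha=\frac{\sqrt5-1}{2}-\frac12\ln\frac{1+\sqrt5}{2}-\frac56\ln\frac{7+3\sqrt5}{10}\quad\text{for }B_2,\qquad \alpha=\frac{1-\ln 2}{2}\quad\text{for }U_2,$$

and let $\kappa=-\log(e\alpha)$. Thus $\kappa\approx1.683$ for $B_2$ and $\kappa\approx 1.262$ for $U_2$. For a constant $a$, write

$$\mathsf{Sh}_a(N)=\frac{N}{\log N-\log\log N+a}.$$

**The cost of storage**

▶ **Theorem 4.** *Let $a<\kappa<a'$ be constants, and let $N$ be sufficiently large.*

1. *If $N=2^n$, then only a $2^{-\Omega(N/\log N)}$ fraction of the $n$-variable functions have circuits of size at most $\mathsf{Sh}_{a'}(N)$.*
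2. *If $N=Mw$ with $w\le N^{1/200}$, then for all records $d_1,\dots,d_M\in\{0,1\}^w$, the map $i\mapsto d_i$ has a circuit of size at most $\mathsf{Sh}_a(N)$.*

*In particular, $L(n)=2^n/(n-\log n+\kappa+o(1))$, and the same estimate holds for $\mathsf{CC}(f)$ for almost all $f$.*

Proof. For $s=\mathsf{Sh}_{a'}(N)$ we have $N=s(\log s+a'+o(1))$, so Item 1 follows from Theorem 13 below. Item 2 is proved in Section 4. For the last statement, take $w=1$. ◀

**Learning over unknown samplable distributions**

▶ **Theorem 5.** *Suppose $(\mathsf{MCSP},\mathcal U)\in\mathsf{AvgBPP}$. There is a constant $C$ such that, for all constants $\varepsilon,\delta>0$, some randomized algorithm does the following. Given $n,s,T,h$, it $\varepsilon$-agnostically learns $\mathsf{SIZE}[s]$ from random examples*

- *over every distribution on $\{0,1\}^n$ that has a sampler of size $T$ and Shannon entropy at most $h$,*
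- *in time $O\big((nsT)^C\cdot 2^{\delta h}\big)$.*

*The algorithm is given neither the sampler nor any advice.*

One can always take $h=n$, which gives Theorem 2. For $h=O(\log n)$, the running time is a polynomial whose degree does not depend on the hidden constant. The proof is in Section 5.1.

**Refuting random formulas**

▶ **Theorem 6.** *There is a deterministic polynomial-time map from 3-CNFs with $n$ variables and $11n$ clauses to instances $(y,\theta)$ of MCSP, where $|y|$ and $\theta$ depend only on $n$, such that for large $n$:*

1. *every satisfiable formula is mapped to a yes-instance;*
2. *for a random formula, $y$ is $o(1)$-close to uniform, and a uniform $y$ gives a no-instance with probability $1-o(1)$.*

Thus Feige's hypothesis on refuting random 3SAT [7] rules out errorless heuristics for MCSP over the uniform distribution. Likewise, $\mathsf{MCSP}\in\mathsf{coNP}$ would give a proof system with polynomial-size refutations of almost all such formulas. The proof is in Section 5.2.

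### 1.2 Techniques

#### 1.2.1 Counting functions

Counting circuits overestimates the number of functions by a factor $2^{\Theta(s)}$, because a gate of fan-out one can often be re-associated with its parent. We instead view a circuit as a graph of read-once *functions*, each used at least twice. A generating-function argument bounds the number of such graphs by roughly $(s/e\alpha)^s$.

#### 1.2.2 Storing data in a generic circuit

To match this count, a circuit must use essentially all of its freedom, including its gate types and its pattern of fan-outs. We therefore grow a random circuit and use it as the storage medium.

The circuit consists of constant-size read-once *pieces*, whose arguments are gates of earlier pieces. The pieces feed a small number of output wires, called *taps*. A fixed list of $N^{o(1)}$ test inputs suffices to recover, from the values of a tap, the pieces feeding it. Nearly all the entropy of the circuit is therefore visible at the taps.

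A single evaluation applies only one test input. So for each test input we hash the values of a block of taps, and we choose the block so that all these hashes spell out the data. One evaluation then returns a long record.

There is one complication. A piece computing $x\wedge y\wedge z$ does not reveal whether it contains a gate for $x\wedge y$, but later pieces may need that gate. We leave such choices open until a later piece forces them. Each choice is weighted by the number of possibilities it leaves for the future. With these weights, a telescoping sum shows that the entropy matches the count.

### 1.3 Related Work

The survey [10] describes the known connections between learning and meta-complexity. Binnendyk et al. [2] extend [4] to samplable distributions, still with membership queries. Learning from random examples has been derived from heuristics for Partial-MCSP [14] and from the absence of succinct non-uniform pseudorandom functions [22]. For randomly chosen targets, it has also been derived from natural proofs based on communication complexity [15].

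Our applications adapt arguments developed for MKTP. The route through refutation follows [9, 12, 16]. The encoding of samples by hashing follows Allender et al. [1], who also point to the imprecision of circuit size as an obstacle. The compression of satisfiable formulas is due to Hirahara and Santhanam [13].

Lemma 18 is a sharp form of Lupanov's principle of local coding [20]. The depth-first encoding in Section 3 is standard in the enumeration of compacted trees [6]. Lemma 10 is block-source extraction [5], which we use in the manner of binning for broadcast channels [21]. We track a random process by a differential equation as in [24].

## 2 Preliminaries

### 2.1 Average-case Complexity

MCSP is the set of pairs $(y,\theta)$ such that $|y|$ is a power of two and $\mathsf{CC}(y)\le\theta$. As in [9], the threshold is a parameter of the uniform distribution.

▶ **Definition 7.** *We write $(\mathsf{MCSP},\mathcal U)\in\mathsf{AvgBPP}$ if there is a randomized algorithm $A(y,\theta,\zeta)$ that runs in time $\mathsf{poly}(|y|/\zeta)$, outputs yes, no or $\perp$, and satisfies the following.*

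1. *On every input, it gives the wrong yes/no answer with probability at most $1/10$.*
2. *For every length and every $\theta$, at most a $\zeta$ fraction of strings $y$ have $\Pr[A(y,\theta,\zeta)=\perp]\ge1/10$.*

### 2.2 Agnostic Learning and Refutation

An *$\varepsilon$-agnostic learner* for a class $\mathcal C$ over a distribution $D$ receives examples $(x,f(x))$, where $x\sim D$ and $f$ is arbitrary. With probability at least $2/3$, it outputs a hypothesis whose error exceeds that of the best member of $\mathcal C$ by at most $\varepsilon$. A *sampler of size $T$* is a circuit with at most $T$ gates and at most $T$ random inputs.

An *$\varepsilon$-correlative refuter* receives i.i.d. labeled examples with marginal $D$. It must say "correlative" with probability at least $2/3$ if some member of $\mathcal C$ agrees with the label with probability at least $1/2+\varepsilon/2$. It must say "random" with probability at least $2/3$ if the labels are uniform and independent of the examples.

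▶ **Theorem 8** ([16]; see [9, Theorem 19]). *Suppose that for every constant $\varepsilon>0$ there is an $\varepsilon$-correlative refuter for $\mathcal C$ over $D$ running in time $O(t)$. Then for every constant $\varepsilon>0$ there is an $\varepsilon$-agnostic learner for $\mathcal C$ over $D$ running in time $O(t^c)$, where $c$ is an absolute constant. The learner is obtained uniformly from the refuter.*

### 2.3 Hashing

▶ **Lemma 9** (Leftover hash lemma [11]). *Let $X$ be a random string and $Z$ a random variable. Suppose that, except with probability $\zeta$, the value taken by $X$ has conditional probability at most $2^{-u}$ given $Z$. Let $M$ be a uniform matrix over $\mathbb F_2$ with $k$ rows. Then the expected statistical distance between $(MX,Z)$ and $(\mathcal U_k,Z)$ is at most $\zeta+2^{(k-u)/2}$.*

▶ **Lemma 10.** *Let $Y=(Y_1,\dots,Y_Q)$ be a random bit vector, and let $Q\le r$ and $w\le r^{2/3}$. Take $r$ independent copies of $Y$, and let $\mathbf Y_q\in\{0,1\}^r$ list their $q$-th coordinates. There are matrices $M_q$ with $k_q\le r$ rows, where $w$ divides $k_q$, such that*

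$$\sum_q k_q\ge rH(Y)-2Qr^{2/3}$$

*and $(M_1\mathbf Y_1,\dots,M_Q\mathbf Y_Q)$ is $2^{-\Omega(r^{1/3})}$-close to uniform.*

Proof. Let $H_q=H(Y_q\mid Y_{<q})$, and let $k_q$ be the largest multiple of $w$ not exceeding $\max(0,\,rH_q-r^{2/3})$. The chain rule gives the bound on $\sum_q k_q$.

The variable $-\log\Pr[Y_q\mid Y_{<q}]$ is nonnegative and has mean $H_q$. Its second moment is $O(1)$, since $Y_q$ is a bit. Hence the sum of $r$ independent copies is at least $rH_q-r^{2/3}/2$, except with probability $2^{-\Omega(r^{1/3})}$. By Lemma 9, for a random $M_q$, the string $M_q\mathbf Y_q$ is $2^{-\Omega(r^{1/3})}$-close to uniform given $\mathbf Y_{<q}$. Sum over $q$ and fix the matrices by averaging. ◀

### 2.4 Read-once Functions

A *read-once formula* uses each variable exactly once, and each of its gates depends on both inputs. A function is *normal* if it vanishes on the all-zero input. To *normalize* a function is to negate it if necessary, which is free in both models. A *shape* is a normal function of at least two variables computed by a read-once formula.

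By a *conjunction* (or an *XOR*) we mean an AND (or an XOR) of at least two nonconstant functions on disjoint sets of variables, called its *terms*.

▶ **Proposition 11** (Unique decomposition [3]). *A read-once function of at least two variables is exactly one of the following: a conjunction, a negated conjunction, or (in $B_2$ only) an XOR. Its finest decomposition of this type has read-once terms. It is unique up to the order of the terms and the negation of XOR terms.*

Let $R_j$ be the number of shapes on $j$ given variables, and let $R(x)=\sum_{j\ge2}R_jx^j/j!$. Define

$$\varphi(y)=2y-\ln(1+2y)\ \text{ for }U_2,\qquad \varphi(y)=3y-\ln(1+y)-\ln(1+2y)\ \text{ for }B_2.$$

The derivative $\varphi'$ increases from $0$. It reaches $1$ at $y_0=1/2$ and at $y_0=(\sqrt5-1)/4$, respectively. Put $x_0=y_0-\varphi(y_0)$.

▶ **Lemma 12.** *The series $R$ has radius of convergence $x_0$, and $R(x_0)<\infty$. For $\mu\ge0$, let*

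$$\rho(\mu)=\max_{0\le x\le x_0}\big(x-(e^\mu-1)R(x)\big).$$

*Then $\rho$ and the maximizing $x$ are decreasing in $\mu$. Moreover, $\rho(\mu)=\Theta(e^{-\mu})$ and $\int_0^\infty\rho(\mu)\,d\mu=\alpha$.*

Proof. The series $y=x+R(x)$ counts read-once functions up to negation. Let $A$ count conjunctions, and let $X$ count XORs up to negation.

A conjunction is a set of at least two non-conjunctions, and non-conjunctions are counted by $2y-A$. Hence $A=e^{2y-A}-1-(2y-A)$, that is, $A=2y-\ln(1+2y)$. In $B_2$ we similarly have $X=e^{y-X}-1-(y-X)$, that is, $X=y-\ln(1+y)$. So $R=\varphi(y)$ and $x=y-\varphi(y)$.

The inverse of $y\mapsto y-\varphi(y)$ is analytic and bounded on $[0,x_0)$, and its derivative is unbounded at $x_0$. Since $R$ has nonnegative coefficients, Pringsheim's theorem gives the claims about $R$. It follows that

$$\rho(\mu)=\max_{0\le y\le y_0}\big(y-e^\mu\varphi(y)\big)=\int_0^{y_0}\max\big(0,\,1-e^\mu\varphi'(y)\big)\,dy,$$

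with the maximum attained where $\varphi'(y)=e^{-\mu}$. This gives both monotonicity claims, and $\varphi(y)=\Theta(y^2)$ gives $\rho(\mu)=\Theta(e^{-\mu})$. Integrating over $\mu$ first,

$$\int_0^\infty\rho(\mu)\,d\mu=\int_0^{y_0}\big(\varphi'-1-\ln\varphi'\big)\,dy.$$

For $U_2$ we have $\varphi'=4y/(1+2y)$, and the integral is $(1-\ln2)/2$. For $B_2$ we have $\varphi'=y(5+6y)/((1+y)(1+2y))$, and the integral is $2y_0-\frac12\ln(1+2y_0)-\frac56\ln(1+\frac65y_0)$. In both cases it equals $\alpha$. ◀

## 3 Counting Functions with Small Circuits

▶ **Theorem 13.** *For $s\ge2$, the number of $n$-variable functions with $\mathsf{CC}(f)\le s$ is at most*

$$\Big(\frac{s}{e\alpha}\Big)^s\cdot2^{O((\sqrt s+n)\log s)}.$$

Proof. It suffices to prove this bound for the number $Z$ of normal functions with $\mathsf{CC}(f)=s$.

**Descriptions.** Fix a minimum circuit for $f$. Its *nodes* are the output gate and the gates of fan-out at least two. Normalize the function of each node. A node with $j\ge2$ incoming wires, which come from other nodes or from inputs, computes a shape of these wires using $j-1$ gates. By minimality, distinct nodes compute distinct functions.

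Order the incoming wires of every node, and run a depth-first search from the output. The first wire to reach a node becomes a tree edge. Every other wire becomes a leaf, which *points* to an input or to a node whose search is complete. We obtain a *description*: a plane tree with $s+1$ leaves, a shape at each internal node, and a pointer at each leaf. Every non-root node is pointed to at least once, and only by leaves that come after its subtree.

We claim that different orderings give different descriptions. A description determines the function computed at each of its nodes. So if two orderings give the same description, then at some node a nontrivial permutation of the wires preserves both the shape and the source of every wire. By Proposition 11, somewhere in the recursive decomposition of the shape, this permutation maps one term of a conjunction or XOR to another. These two terms compute the same function of the inputs, up to negation in the XOR case. A gate can then be removed, contradicting minimality.

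Give a description the weight $\prod_v1/j_v!$, where $j_v$ is the number of children of the node $v$. By the claim, the total weight of all descriptions is at least $Z$.

**Counting pointers.** Split the leaves, in order, into $K$ groups of sizes $m_1,\dots,m_K$. Every group has size $m=\lceil\sqrt s\rceil$, except that the last may be smaller. Let $k(v)$ be the group of the last leaf below $v$. For variables $w_1,\dots,w_K$, put $\mu_k=w_k+\dots+w_K$.

For a fixed tree, the number of ways to choose the pointers is at most $\prod_km_k!$ times the coefficient of $\prod_kw_k^{m_k}$ in

$$e^{n\mu_1}\prod_{v\ne\text{root}}\big(e^{\mu_{k(v)}}-1\big).$$

All coefficients are nonnegative. So for any positive values of the $w_k$, this coefficient is at most the value of the expression divided by $\prod_kw_k^{m_k}$.

**Summing over trees.** Give a leaf in group $k$ the factor $\rho(\mu_k)$. Give a non-root node $v$ with $j$ children the factor $(e^{\mu_{k(v)}}-1)R_j/j!$. Let $x_k$ be the maximizer defining $\rho(\mu_k)$, so that $x_1\le\dots\le x_K\le x_0$.

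Consider all possible non-root subtrees whose last leaf is at a given position in group $k$. We claim that the products of their factors sum to at most $x_k$. Use induction on a bound for the height, summing over the children from right to left. Every child ends in a group $k'\le k$, so the sum is at most

$$\rho(\mu_k)+(e^{\mu_k}-1)\sum_{j\ge2}\frac{R_jx_k^j}{j!}=x_k.$$

In the same way, the sum over whole trees is at most $R(x_0)$. Dividing out the leaf factors gives

$$Z\le R(x_0)\,e^{n\mu_1}\prod_{k=1}^K\frac{m_k!}{\big(w_k\,\rho(\mu_k)\big)^{m_k}}.\tag{1}$$

**Choosing the parameters.** Let $\mu_{K+1}=0$, and choose the $\mu_k$ so that $\int_{\mu_{k+1}}^{\mu_k}\rho=\alpha/(K+1)$ for each $k$. Then $w_k\,\rho(\mu_{k+1})\ge\alpha/(K+1)$. By Lemma 12, $e^{\mu_1}=\Theta(K)$, and so

$$\prod_k\Big(\frac{\rho(\mu_{k+1})}{\rho(\mu_k)}\Big)^{m_k}\le\Big(\frac{\rho(0)}{\rho(\mu_1)}\Big)^m=2^{O(\sqrt s\log s)}.$$

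Also $\prod_km_k!\le(m/e)^{s+1}2^{O(\sqrt s\log s)}$ and $m(K+1)=s+O(\sqrt s)$. Substituting these bounds into Eq. (1) proves the theorem. ◀

## 4 Storing Data at the Counting Bound

This section proves Item 2 of Theorem 4.

### 4.1 Weights for Shapes

Let $f$ be a shape on $[b]$. A *module* of $f$ is the set $I$ of variables below a gate in some read-once formula for $f$. The function of that gate is determined by $f$ and $I$ up to negation, since it can be recovered by fixing the other variables. A family of modules is *compatible* if a single formula for $f$ has a gate for each of them.

A *state* is a pair $\sigma=(f,\mathcal I)$ with $\mathcal I$ compatible. If $\mathcal I\cup\{I\}$ is compatible, we write $\sigma+I$ for the state $(f,\mathcal I\cup\{I\})$. Sums over $I$ range over such modules, including those already in $\mathcal I$. Define

$$W_\sigma(\mu)=\sum_{j\ge0}\frac{\mu^j}{j!}\cdot\#\big\{(I_1,\dots,I_j):\ \mathcal I\cup\{I_1,\dots,I_j\}\text{ is compatible}\big\},\qquad\omega_{\sigma,I}=\frac{W_{\sigma+I}}{W_\sigma}.$$

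Directly from the definition,

$$W_\sigma\ge W_\sigma(0)=1,\qquad\frac{W_\sigma'}{W_\sigma}=\sum_I\omega_{\sigma,I},\qquad\omega_{\sigma,I}\le1,\qquad\omega_{\sigma,[b]}=1.\tag{2}$$

Write $W_f$ for $W_{(f,\emptyset)}$. Let $A_b(\mu)=\frac1{b!}\sum_fW_f(\mu)$, where $f$ ranges over the shapes on $[b]$, and let $p_b(\mu)=A_b(\mu)^{-1/b}$. The function $p_b$ is decreasing.

▶ **Lemma 14.** *We have $p_b(\mu)\le2e^{-\mu/2}$ and $\limsup_{b\to\infty}\int_0^\infty p_b(\mu)\,d\mu\le\alpha$.*

Proof. There are $b!/2$ shapes of the form $x_{i_1}\wedge(x_{i_2}\vee(x_{i_3}\wedge\cdots))$, and each has $b-1$ compatible modules. So $A_b\ge e^{(b-1)\mu}/2$, which gives the first claim.

Given shapes $f,f'$ on disjoint sets of variables, negate each if necessary so that it is not a conjunction, take their AND, and normalize. The result $f''$ satisfies $W_{f''}\ge W_fW_{f'}$. By Proposition 11, it arises from at most two ordered pairs. Hence $A_{b+b'}\ge A_bA_{b'}/2$. By Fekete's lemma, $p_b(\mu)$ converges to the radius of convergence of $\sum_bA_b(\mu)z^b$.

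Next, $W_f=\sum_{\mathcal J}(e^\mu-1)^{|\mathcal J|}$, where $\mathcal J$ ranges over the compatible families. Cutting $f$ at the modules in $\mathcal J$ shows that a pair $(f,\mathcal J)$ is equivalent to a tree of shapes, together with a bit saying whether $[b]\in\mathcal J$. Therefore, as power series in $z$,

$$\sum_bA_b(\mu)z^b=e^\mu R(x),\qquad\text{where }x=z+(e^\mu-1)R(x).$$

If the left side converges at some $z>0$, then $x\le x_0$ and $z=x-(e^\mu-1)R(x)\le\rho(\mu)$. So $\lim_bp_b(\mu)\le\rho(\mu)$. Dominated convergence and Lemma 12 finish the proof. ◀

### 4.2 The Plan

We first describe a deterministic flow that our circuit will follow. Fix constants $b\ge2$ and $\Delta>0$, and let $\ell=\log N$. Define $\mu_0>\mu_1>\dots>\mu_K=0$ by

$$\mu_0=\ell^{\ln\ln\ell},\qquad\mu_1=(\ln\ell)^{3/2},\qquad\mu_2=\Delta\Big\lceil\frac{4\ln\ln\ell}{\Delta}\Big\rceil,\qquad\mu_k=\mu_{k-1}-\Delta\quad(k\ge3).$$

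Then $K=O(\log\log\ell)$. The parameter $\mu$ represents the time remaining, and it decreases from $\mu_0$ to $0$. *Band $k$* is the period from $\mu_{k-1}$ to $\mu_k$.

The plan assigns a mass $\nu_\sigma(\mu)\ge0$ to each state. It starts with a mass $\nu^*>0$ in one arbitrary state, and evolves by two rules.

- Within a band, mass moves from $\sigma$ to $\sigma+I$ at rate $\nu_\sigma\omega_{\sigma,I}$. Let $\Omega=\sum_{\sigma,I}\nu_\sigma\omega_{\sigma,I}$ be the total rate, and let $S_k$ be its integral over band $k$.
- At the end of band $k$, a mass $(S_k/b)\,\pi_k(f)$ is added to each state $(f,\emptyset)$. Here $\pi_k$ is the distribution on shapes given by $\pi_k(f)=W_f(\mu_k)/(b!\,A_b(\mu_k))$.

Let $S=\sum_kS_k$. The plan is linear in $\nu^*$, so we can choose $\nu^*$ to give $S$ any desired value. By Eq. (2), $\Omega\ge\nu^*$ at all times, and hence

$$\nu^*\le S/\mu_0.\tag{3}$$

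The *planned information* is

$$E=\int_0^{\mu_0}\sum_{\sigma,I}\nu_\sigma\omega_{\sigma,I}\log\frac{\Omega}{\omega_{\sigma,I}}\,d\mu\;+\;\sum_k\frac{S_k}{b}\big(H(\pi_k)-\log b!\big).$$

▶ **Lemma 15.** *For every $\xi>0$ there are constants $b\ge1/\xi$ and $\Delta>0$ such that $E\ge S(\log S+\kappa-\xi)$ for all large $N$.*

Proof. Let $U(\mu)=\sum_\sigma\nu_\sigma\log W_\sigma$. Mass moves as $\mu$ decreases, so within a band Eq. (2) gives

$$\frac{dU}{d\mu}=-\sum_{\sigma,I}\nu_\sigma\omega_{\sigma,I}\log\omega_{\sigma,I}+\Omega\log e.$$

The integrand in $E$ is therefore $\Omega\log(\Omega/e)+dU/d\mu$.

At the end of band $k$, the potential $U$ jumps up by $u_k=(S_k/b)\,\mathbb E_{f\sim\pi_k}[\log W_f(\mu_k)]$. It starts nonnegative and ends at $0$. So the integrals of $dU/d\mu$ over the bands sum to at least $\sum_ku_k$. On the other hand,

$$\frac{S_k}{b}\big(H(\pi_k)-\log b!\big)=-S_k\log p_b(\mu_k)-u_k.$$

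The terms $u_k$ cancel, and the log-sum inequality gives

$$E\ge\sum_k\int_{\mu_k}^{\mu_{k-1}}\Omega\log\frac{\Omega}{e\,p_b(\mu_k)}\,d\mu\ge S\log\frac{S}{eP},\qquad\text{where }P=\sum_k(\mu_{k-1}-\mu_k)\,p_b(\mu_k).$$

By Lemma 14, the terms $k=1,2$ of $P$ are $o(1)$, and the remaining terms sum to at most $2\Delta+\int_0^\infty p_b$. Take $b$ large and $\Delta$ small. ◀

Now fix $a<\kappa$ and let $\xi=(\kappa-a)/4$. Take $b$ and $\Delta$ from Lemma 15, and scale the plan so that $S=\mathsf{Sh}_{a+\xi}(N)$. Then

$$N=S(\log S+\kappa-3\xi+o(1)),\qquad\mathsf{Sh}_a(N)-S=\Theta(S/\ell).\tag{4}$$

It remains to store the records using $S+o(S/\ell)$ gates.

### 4.3 Sites, Pieces and Taps

**Sites.** At the bottom of our circuit are at most $N$ Boolean variables, called *sites*. They receive their values from a *query*.

Let $t=\lceil\ell^{0.9}\rceil$, and let $\mathbb F$ be the smallest field of characteristic two with more than $t^2\ell$ elements. Identify the sites with distinct polynomials over $\mathbb F_2$ of degree at most $\ell$. A query consists of a point of $\mathbb F$ and a set of at most $t$ elements of $\mathbb F$. It sets a site to $1$ if the value of the polynomial at that point lies in the set.

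Any $t$ of these polynomials take distinct values at some point. So *every assignment to any $t$ sites is realized by some query*. There are $Q=N^{o(1)}$ queries, and a site can be computed from the query with $\ell^{O(1)}$ gates.

**Pieces.** A *piece* is a shape on $[b]$ applied to $b$ arguments. A *target* is a piece together with a module of its shape, and it computes the normalized function of that module. The arguments of an *initial* piece are fresh sites. The arguments of a piece built in band $k$ are targets in pieces that are initial or were built in earlier bands. We call these arguments *pointers*.

The *support* of a piece or target is the set of sites on which it depends. It has size at most $b^{K+1}=(\log\ell)^{O(1)}$. Two pieces are *close* if the support of some existing piece meets both of their supports. In particular, every piece is close to itself. We will maintain the following invariant.

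**(A)** The arguments of every piece have disjoint supports, and distinct targets have distinct supports.

**Taps.** Let $B$ be a power of $4$ between $\ell^{3/2}$ and $4\ell^{3/2}$. A *tap* is described by a list of $B$ new pieces, each given by a shape and a list of $b$ pointers. To obtain its function, negate each piece if necessary so that its shape is not a conjunction. Then combine the pieces by a complete binary tree whose levels alternate between AND and OR, with AND at the bottom.

A tap has $Bb$ pointers and costs $Bb-1$ gates. Its *observation* is the vector $Y\in\{0,1\}^Q$ of its values on all queries. It is *separated* if no two of its pointers lie in close pieces.

▶ **Lemma 16.** *Assume (A). Then at most $2^B(b!)^B$ descriptions of separated taps have the same observation.*

Proof. On any assignment to the sites, the value of the alternating tree is certified by $\sqrt B$ of its inputs. It is therefore certified by $\sqrt B\,b^{K+1}\le t/2$ sites. If two taps differ on some assignment, then a query that agrees with both certificates distinguishes them. So the observation determines the function $F$ of the tap.

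The support of $F$ is the disjoint union of the supports of its $Bb$ targets. Any existing target whose support lies in this union lies within just one part, since otherwise two pointers would lie in close pieces. The parts are thus the maximal supports of existing targets contained in the support of $F$. By (A), $F$ determines the set of its targets.

These targets are nonconstant and have disjoint supports. So $F$ also determines the read-once function that is applied to them. By Proposition 11, this function determines the alternating tree and the pieces at its leaves, up to swapping the children of its $B-1$ gates. Finally, each piece has at most $b!$ descriptions. ◀

### 4.4 Writing the Records

Every piece has a state, which records the modules that it has promised to provide as gates. We start with $\lceil\nu^*\rceil$ initial pieces in the starting state of the plan. We also add a reserve of $\lceil N^{0.9}\rceil$ initial pieces in each of the $O(1)$ states. Initial pieces are *available* at once. A piece of shape $f$ built in band $k$ becomes available at the end of that band, in state $(f,\emptyset)$. Let $c_\sigma$ be the current number of available pieces in state $\sigma$.

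A *block* consists of $r=\lceil N^{0.01}\rceil$ taps, and a *round* consists of $J=\lceil N^{0.5}\rceil$ blocks. A round thus has $m=JrBb=N^{0.51+o(1)}$ pointers. Divide each band into consecutive intervals on which $\int\Omega=m$, one for each round, and skip the remainder of the band. There are at most $N^{0.49}$ rounds.

A round in band $k$ uses the following distribution $\mathcal T$ on taps, in which all choices are independent. Each shape is drawn from $\pi_k$. Each pointer is given the *kind* $(\sigma,I)$ with probability $\frac1m\int\nu_\sigma\omega_{\sigma,I}\,d\mu$, where the integral is over the round. It then points to module $I$ of a uniformly random available piece in state $\sigma$.

The round proceeds as follows.

1. Apply Lemma 10 to the observation $Y$ of a tap from $\mathcal T$, obtaining matrices $M_q$. The *hash* of a block is the string $(M_q\mathbf Y_q)_q$, whose length we denote by $\Lambda$.
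2. Assign the next $\Lambda/w$ records to each block, using zeros if the records have run out.
3. Choose a random affine map $G:\mathbb F_2^{\lceil\log J\rceil}\to\mathbb F_2^\Lambda$. Let $z_j$ be the XOR of $G(j)$ with the records assigned to block $j$.
4. Independently for each $j$, sample block $j$ from $\mathcal T^r$ conditioned on its hash being $z_j$.
5. *Drop* every block that has a pointer whose piece is close to the piece of another pointer sampled in this round. Closeness refers to the pieces existing at the start of the round.
6. Build the remaining blocks. Each of their pointers, of kind $(\sigma,I)$, *hits* a piece and changes its state to $\sigma+I$.

By Step 5, a piece is hit at most once per round, so its promised modules remain compatible.

Step 5 also preserves (A). The arguments of all the new pieces have pairwise disjoint supports, so the new targets have distinct supports. An old target cannot have the support of a new one, because its piece would then meet the supports of two arguments of the new piece.

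▶ **Lemma 17.** *With probability $1-o(1)$, every conditioning in Step 4 is possible, the dropped blocks contain at most $N^{0.7}$ pointers in total, and all the records are assigned to blocks.*

Proof. Consider two conditions at the start of a round.

**(B)** For every $\sigma$ and every time $\mu$ within the round, $|c_\sigma-\nu_\sigma(\mu)-N^{0.9}|\le N^{0.85}$.

**(C)** Every piece has been hit at most $2^{b+3}\mu_0$ times.

Stop the process if either condition fails or if a conditioning is impossible. All estimates below concern the stopped process.

**One round.** Condition on the earlier rounds. The strings $z_j$ are uniform and pairwise independent, so the blocks are pairwise independent. By Lemma 10, each block is $N^{-3}$-close to $\mathcal T^r$, and its conditioning is impossible with probability at most $N^{-3}$. Over all blocks of all rounds, the latter probabilities sum to $o(1)$.

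Each site belongs to one initial piece. Every other piece containing it is connected to that one by a chain of at most $K$ pointers. By (C), the site lies in at most $(2^{b+3}\mu_0+1)^K=N^{o(1)}$ pieces. So every piece is close to $N^{o(1)}$ pieces.

By (B), a pointer drawn as in $\mathcal T$ lands in any given piece with probability at most $2N^{-0.9}$. Two given pointers of the round therefore lie in close pieces with probability at most $N^{-0.9+o(1)}$. A block is dropped with probability at most

$$rBb\cdot m\cdot N^{-0.9+o(1)}\le N^{-0.37}.$$

By Markov's inequality, with probability $1-o(1)$ the dropped blocks of all rounds contain at most $N^{0.7}$ pointers.

**Condition (B).** Count the sampled pointers of each kind, and the sampled pieces of each shape in each band. In one round, each counter grows by at most $m$, and its conditional expected growth is within $mN^{-3}$ of the planned amount. By Azuma's inequality, with probability $1-o(1)$ all $O(K)$ counters stay within N^{0.8} of their planned values.

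Apart from the reserve, the only other sources of discrepancy between $c_\sigma$ and $\nu_\sigma$ are rounding, the dropped blocks, the skipped remainders, and the flow within the current round. Together these contribute $O(N^{0.7}+Km)$. So (B) never fails.

**Condition (C).** Condition (B) implies $c_\sigma\ge\nu_\sigma$. By Eq. (2), a given piece is hit in a round of duration $\tau$ with conditional probability at most $2^b\tau+N^{-2}$. These bounds sum to at most $2^b\mu_0+1$. By the Chernoff bound for such sequences, the piece violates (C) with probability at most $2^{-\mu_0}=o(N^{-2})$. So with probability $1-o(1)$, (C) never fails.

**Capacity.** A tap from $\mathcal T$ fails to be separated with probability at most $N^{-0.8}$, and its description has $O(B\ell)$ bits. By Lemma 16, the entropy of the description given $Y$ is at most $B+B\log b!+2$. If $H_{\rm ptr}$ denotes the entropy of one pointer, then

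$$H(Y)\ge Bb\,H_{\rm ptr}+B\big(H(\pi_k)-\log b!\big)-B-2.$$

The distribution of kinds is an average of the distributions $\nu_\sigma\omega_{\sigma,I}/\Omega$ over the round. By concavity of entropy and the inequality $c_\sigma\ge\nu_\sigma$,

$$m\,H_{\rm ptr}\ge\int\sum_{\sigma,I}\nu_\sigma\omega_{\sigma,I}\log\frac{\Omega\,c_\sigma}{\nu_\sigma\omega_{\sigma,I}}\,d\mu\ge\int\sum_{\sigma,I}\nu_\sigma\omega_{\sigma,I}\log\frac{\Omega}{\omega_{\sigma,I}}\,d\mu.$$

We now sum $\Lambda\ge rH(Y)-2Qr^{2/3}$ over the at most $S/r$ blocks. The terms $2Qr^{2/3}$ contribute $o(S)$. The skipped remainders account for at most $KmN^{o(1)}=o(S)$ of $E$, since $\Omega=O(N)$ and $\ln(1/\omega_{\sigma,I})\le2^b\mu_0$. The total capacity is therefore at least

$$E-S/b-o(S)\ge S(\log S+\kappa-2\xi-o(1)).$$

By Eq. (4), this exceeds $N$. ◀

### 4.5 Reading a Record

Proof of Theorem 4, Item 2. Fix an outcome as in Lemma 17. Implement each piece by a read-once formula that has a gate for every module in its final state. The taps, including their pieces, use at most $S$ gates. By Eq. (3), the initial pieces and their sites use $O(S/\mu_0+N^{0.9})\cdot\ell^{O(1)}=o(S/\ell)$ gates.

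For each round, we store in a lookup table the index of its first record, the matrices $M_q$ with their dimensions, and the map $G$. We also store the list of queries and the records assigned to dropped blocks. These tables need at most $N^{0.8}$ gates.

Since $w$ divides every $k_q$, each record lies within the part $M_q\mathbf Y_q$ of a hash that belongs to a single query. On input $i$, the circuit works as follows.

1. From the tables, it computes the round, the block $j$, the query $q$ and the offset of record $i$.
2. It sets the sites according to $q$, which evaluates all the taps.
3. It selects the $r$ taps of that block. This costs $O(1)$ gates per tap and $O(\ell)$ gates per block, for a total of $O(S/B)=o(S/\ell)$.
4. It multiplies their values by $M_q$, removes the corresponding part of the mask $G(j)$, and outputs the $w$ bits at the given offset. If the block was dropped, it outputs the table entry instead.

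Steps 1 and 4 use $O(N^{0.8})$ gates. The total is $S+o(S/\ell)$, which is at most $\mathsf{Sh}_a(N)$ by Eq. (4). ◀

## 5 Learning and Refutation from Heuristics for MCSP

For constants $a$ and $\eta$, direct calculation shows that both $\mathsf{Sh}_a\big((1-\eta/\log N)N\big)$ and $\mathsf{Sh}_{a+\eta}(N)$ are of the form

$$\mathsf{Sh}_a(N)-(\eta+o(1))\,\frac{N}{\log^2N}.\tag{5}$$

Thresholds below are rounded to integers.

▶ **Lemma 18** (Local coding). *Let $\eta>0$ and $a<\kappa+\eta$ be constants, and let $N$ be a large power of two. Let $\mathsf{Dec}:\{0,1\}^w\to\{0,1\}^k$ have a circuit of size $\sqrt N$, where $k\le N^{1/300}$ and $1\le w\le(1-\eta/\log N)k$. If $y\in\{0,1\}^N$ is a prefix of a concatenation of outputs of $\mathsf{Dec}$, then $\mathsf{CC}(y)\le\mathsf{Sh}_a(N)$.*

Proof. Store the $\lceil N/k\rceil$ inputs to $\mathsf{Dec}$ as records, using Theorem 4 with a constant sufficiently close to $\kappa$. To compute a bit of $y$, fetch the relevant record, decode it, and select the bit. This adds $O(\sqrt N)$ gates, and Eq. (5) gives the bound. ◀

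▶ **Lemma 19.** *Suppose $(\mathsf{MCSP},\mathcal U)\in\mathsf{AvgBPP}$, and let $a>\kappa$ be rational. There is a randomized test on strings $y$ of length $N=2^n$ that, for large $N$, says "hard"*

- *with probability at most $1/10$ if $\mathsf{CC}(y)\le\mathsf{Sh}_a(N)$, and*
- *with probability at least $3/4$ if $y$ is uniform.*

*Its running time is a polynomial in $N$ whose degree does not depend on $a$.*

Proof. Say "hard" when $A(y,\mathsf{Sh}_a(N),1/100)$ answers no. The first claim is immediate from Definition 7. By Theorem 4, almost all $y$ are no-instances. So the second probability is at least $(0.99-o(1))\cdot0.8$. ◀

### 5.1 Learning over Unknown Samplable Distributions

Proof of Theorem 5. We may assume that $\varepsilon,\delta<1$ are rational, that $h\le n$, and that $n$ is large. Let $D$ be the unknown distribution, and let $\lambda=\varepsilon^2/100$. Let $N$ be the least power of two exceeding $(nsT2^{\delta h})^{C_0}$, where $C_0$ is a large absolute constant. Put $g=(n+\log N)^4$.

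We first build a refuter that is given a number $H'\ge0$ with $|H'-H(D)|\le\lambda$.

**The refuter.** Let $k=\lfloor g(H'+1-3\lambda)\rfloor$, and fix a rational $a$ with $\kappa<a<\kappa+6\lambda\delta$.

1. Draw $\lceil N/k\rceil$ groups of $g$ labeled examples. Write a group as $(X,\beta)$, where $X\sim D^g$ and $\beta\in\{0,1\}^g$.
2. Choose one random matrix $M$ over $\mathbb F_2$ with $k$ rows. Let $y$ be the first $N$ bits of the concatenation of the strings $M(X,\beta)$ over all groups.
3. Output "random" if the test of Lemma 19 says that $y$ is hard. Otherwise output "correlative".

Call $X$ *typical* if $-\log D^g(X)$ is within $2\lambda g$ of $gH'$. For a single example $x$, we have $\Pr[-\log D(x)>n+u]\le2^{-u}$. Truncating at $u=3\log N$ and applying Hoeffding's inequality shows that $X$ is typical except with probability $N^{-2}$.

**Random case.** If $X$ is typical, then $(X,\beta)$ has probability at most $2^{-g(H'+1-2\lambda)}$. By Lemma 9, the distance of $y$ from uniform is at most $N(N^{-2}+2^{-\lambda g/2})=o(1)$. The refuter outputs "random" with probability at least $3/4-o(1)$.

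**Correlative case.** Suppose that $f\in\mathsf{SIZE}[s]$ agrees with the label with probability at least $1/2+\varepsilon/2$. With probability $1-o(1)$, every group has a typical $X$ and at most $(1/2-\varepsilon/4)g$ labels that disagree with $f$. Fix such a sample, and fix $M$.

In each group, the set of disagreements can be encoded by its rank among all sets of at most that size. This takes $\lceil(1-\varepsilon^2/8)g\rceil$ bits, and can be decoded by a circuit of size $\mathsf{poly}(g)$.

To encode $X$, let $c=\lceil g(H'+3\lambda)\rceil$, and choose a random affine map $\Gamma:\{0,1\}^c\to\{0,1\}^{gT}$. Count the strings $u$ such that $g$ runs of the sampler on the seed $\Gamma(u)$ produce $X$. This count has mean $2^cD^g(X)\ge2^{\lambda g}$. By pairwise independence, its variance is at most its mean, so it is zero with probability at most $2^{-\lambda g}$. Hence a single $\Gamma$ provides a $c$-bit encoding of $X$ for every group.

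Each string $M(X,\beta)$ now has a codeword of length

$$w\le g(H'+1-9.5\lambda)+2\le k-6\lambda g\le\Big(1-\frac{6\lambda\delta}{\log N}\Big)k.$$

The last step uses $k\le g(h+2)$ and $\log N\ge\delta(h+2)$. The decoder contains $\Gamma$, the sampler, $f$ and $M$, and has size $\mathsf{poly}(g)\cdot(s+T)$. For large $C_0$, this is at most $\sqrt N$, and $k\le N^{1/300}$. Lemma 18 gives $\mathsf{CC}(y)\le\mathsf{Sh}_a(N)$. The refuter outputs "correlative" with probability at least $9/10-o(1)$.

**The learner.** Apply Theorem 8 to these refuters. Try every value of $H'$ on a sufficiently fine grid of constant spacing in $[0,h]$, repeating each trial a constant number of times. One of these values is accurate, so with high probability some trial yields a good hypothesis. Estimate the errors of all the hypotheses on fresh examples, and output the best.

The running time is $O(N^{C_1})$ for a constant $C_1$ independent of $\varepsilon$ and $\delta$. Rescaling $\varepsilon$ and $\delta$ gives the theorem. ◀

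### 5.2 Refuting Random 3-CNFs

Proof of Theorem 6. A clause consists of one of $t=n(n-1)(n-2)$ ordered triples of variables, together with three sign bits. In a random formula, these are all uniform and independent.

Split the clauses into groups of $g=\lceil\log^2n\rceil$, discarding the remainder. View the triples of a group as an integer in $[0,t^g)$. Write down its lowest $\lfloor g\log t\rfloor-2\lceil\log n\rceil$ bits, followed by the $3g$ sign bits. Concatenate these strings over all groups, and let $y$ be the longest prefix whose length $N$ is a power of two. Let $\theta=\mathsf{Sh}_a(N)$ for a rational $a$ with $\kappa<a<\kappa+0.003$.

**Random formulas.** The string of each group is $n^{-2}$-close to uniform, so $y$ is $o(1)$-close to uniform. Theorem 4 completes the proof of Item 2.

**Satisfiable formulas.** The prefix $y$ involves $m\ge(5.5-o(1))n$ clauses, and $N=m(\log t+3+o(1))$. Fix a satisfying assignment. The truth values of the three literals of a clause form one of seven nonzero vectors.

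For each group, store the triples and these vectors as a record of $\lceil g\log t\rceil+\lceil g\log7\rceil$ bits. The records have total length $N-(\log(8/7)-o(1))m$. Store the assignment separately, which takes $(1+o(1))n/\log n$ gates by Theorem 4.

A sign bit is the XOR of the truth value of a literal and the value of its variable. So every bit of $y$ can be computed from one record and one bit of the assignment, using $\mathsf{polylog}(n)$ further gates. By Theorem 4 and Eq. (5),

$$\mathsf{CC}(y)\le\mathsf{Sh}_\kappa(N)-\frac{m\log(8/7)-n}{\log n}+o\Big(\frac{N}{\log^2N}\Big).$$

We have $\log(8/7)-1/5.5>0.01$ and $m/\log n=(1/3+o(1))N/\log^2N$. So for large $n$, the right side is at most $\mathsf{Sh}_\kappa(N)-0.003\,N/\log^2N$, which is at most $\theta$ by Eq. (5). ◀

## 6 Open questions

The running time of our learner is governed by the error term in Theorem 4. How small can that term be made? A relative error of $(\log N)^{-1-c}$, for a constant $c>0$, would let the argument of Section 5.1 learn in time $2^{O(n^{1/(1+c)})}$. It remains open whether an algorithm for MCSP yields a uniform polynomial-time learner for $\mathsf{P/poly}$ from random examples.

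Our proof uses the unique decomposition of read-once functions and the fact that negations are free. Does every finite complete basis have a constant analogous to $\kappa$?
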